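# Dimension-Free Federated Fine-Tuning of Smooth Transformers without Low Effective Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Seed-and-scalar methods such as DeComFL fine-tune a shared model by exchanging a few scalars per round. Their total communication is known to be dimension-free when the Hessian has low effective rank, a property that has not been verified for large models. We remove this assumption for smooth networks of fixed depth, including transformers, with arbitrary norm-bounded pretrained weights. The assumption can fail for such networks. In the worst case, every protocol that delivers ordinary weights needs $\Omega(\sqrt n)$ bits at width $n$, and $\mathcal O(\sqrt n)$ scalars suffice. Dimension-free communication is nevertheless possible if nobody assembles the weights. We show that a linear sketch of $\mathcal O(\rho^4/\epsilon^2)$ scalars of an update of norm $\rho$ yields the network's output and its full gradient, on any given input, to accuracy $\epsilon$. The resulting algorithm, SecantFL, reproduces first-order FedAvg at a total cost that does not depend on the width, even logarithmically. Both exponents in $\rho^4/\epsilon^2$ are optimal, and no such sketch exists for ReLU networks.

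## 1 Introduction

In federated learning (FL), clients train a common model without pooling their data (McMahan et al., 2017). The standard algorithms exchange all $d$ parameters in each round, which is the main obstacle to federated fine-tuning of large models.

DeComFL (Li et al., 2025a) replaces these vectors by random seeds and scalars. Its cost per round is independent of $d$, but its number of rounds is proportional to the effective rank $\kappa$ of the Hessian. Li et al. note that $\kappa$ is too expensive to measure on language models. As indirect evidence, they report that models of very different sizes converge in similar numbers of rounds. This leaves the central question open: *can a neural network be fine-tuned with communication independent of its size, as a consequence of its architecture?*

For smooth networks, the answer depends on what the participants must hold. Weights rebuilt from a few random projections contain noise in every coordinate. Each neuron turns this noise into a small bias, and the biases of $n$ neurons can add up. We prove that no encoding of the weights avoids the resulting cost.

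A client, however, only needs the model's outputs and gradients on its own samples. We compute these directly from a sketch, by a procedure in which the biases do not accumulate.

Our contributions are the following.

- **Decoding from a sketch (Theorem 1).** The output and the $d$-dimensional gradient of a smooth network can be recovered from $\mathcal O(\rho^4/\epsilon^2)$ linear measurements of the update. The hypotheses are norm bounds on the pretrained model (Proposition 1). They involve no Hessian spectrum, random initialization or data distribution.
- **Dimension-free training (Theorem 2).** SecantFL tracks FedAvg, with local steps and partial participation. It has the first-order rate $\mathcal O(1/\sqrt{mR})$ for $R$ rounds of $m$ clients. Its uplink and downlink costs are independent of the width.
- **The cost of ordinary weights (Theorem 3).** On a network with one hidden layer, every protocol that outputs useful weights needs $\Omega(\sqrt n)$ bits, while SecantFL needs $\mathcal O(1)$. The order $\sqrt n$ is attained.
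- **Sharpness (Theorems 4 and 5).** Neither exponent in $\rho^4/\epsilon^2$ can be lowered, and smoothness cannot be dropped.

These are results about communication complexity. SecantFL uses derivatives, its constants are large, and we report no experiments.

## 2 Related Work

**Scalar-only federated learning.** FedKSeed (Qin et al., 2024) and DeComFL send seeds and finite differences. CORE (Yue et al., 2023b) sends random projections of gradients, and HiSo (Li et al., 2025b) adds a diagonal preconditioner. The dimension-free guarantees in this line of work assume a bound on a Hessian trace or a whitened trace. So do the corresponding zeroth-order analyses (Malladi et al., 2023; Yue et al., 2023a; arXiv:2612.06907). FetchSGD (Rothchild et al., 2020) aggregates linear sketches at the server, as we do, and then extracts a sparse weight update. All these methods maintain ordinary weights, so Theorem 3 applies to them.

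**Compression of neural networks.** Arora et al. (2018) compress weights by random projection under noise-stability assumptions. The closest work is that of Daniely and Granot (2019). For feed-forward networks with sigmoid or softplus activations, they give randomized descriptions of $\tilde{\mathcal O}(\rho^2/\epsilon^2)$ bits from which the output can be estimated. We take from them the notion of an estimator with small error in every direction, and the idea of using independent estimators to pass through a nonlinearity.

Their dependence on $\rho$ is better for those analytic activations. Their description is nonlinear in the weights, has logarithmic factors in the width, and concerns outputs only. For training we need gradients and a linear encoding, and we assume only a Lipschitz first derivative. Divided differences of a smooth activation also appear in Magen and Shamir (2023), who obtain size-independent sample complexity for one hidden layer.

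**Communication lower bounds.** Theorem 4 is a reduction from a result of Verbin and Yu (2011). Theorem 5 combines Aaronson's (2010) Forrelation, in the two-party form of Girish, Raz and Tal (2021), with the Fourier method of Gavinsky et al. (2007).

## 3 Dimension-Free Communication without Shared Weights

### 3.1 Preliminaries on Networks and Sketches

There are $M$ clients, and the objective is
$$f(x)=\frac1M\sum_{i=1}^M\mathbb E_{\xi\sim\mathcal D_i}f(x;\xi).$$
A trainable matrix with $n$ columns is written $W=W^0+X/\sqrt n$, where $W^0$ is pretrained. The vector $x\in\mathbb R^d$ collects the entries of all the matrices $X$. Activations have entries of order one, so an update with $\|x\|$ of order one can change the logits by order one.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|v\|_{L^2}=(\mathbb E\|v\|^2)^{1/2}$. The projection onto the Euclidean or Frobenius ball of radius $a$ is $\Pi_a$.

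On a sample $\xi$, the network computes states $h_0,h_1(x),\dots,h_D(x)$. The state $h_0$ encodes $\xi$. The last state is a scalar $f(x;\xi)$, either a loss or a logit. Each layer has one of two forms:
$$h_l=\Phi_l(h_{l-1})\quad\text{(frozen)},\qquad h_l=A_lh_{l-1}+\mathcal B_l(x,h_{l-1})\quad\text{(trainable)},$$
where
$$\mathcal B_l(x,h)=\iota_l\big(X_lH_l(h)\big)/\sqrt{n_l}.$$
Here $H_l(h)$ is an $n_l\times T_l$ matrix of distinct coordinates of $h$, with one column per token. The map $\iota_l$ writes a matrix into distinct coordinates of the next state. The linear map $A_l$ applies the pretrained weights and carries residual connections. The map $\Phi_l$ may depend on $\xi$, for example through a label.

**Definition 1.** A random vector $\tilde x$ is a *$\tau$-copy* of $x$ if $\mathbb E\langle w,\tilde x-x\rangle^2\le\tau^2\|w\|^2$ for every $w$.

We obtain copies from CountSketch (Charikar et al., 2002). Let $Z\in\mathbb R^{P\times d}$ have independent columns, each with a single uniform sign in a uniform row. Then
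$$\mathbb E\langle w,Z^\top Zx-x\rangle^2=\frac1P\sum_{i<j}(w_ix_j+w_jx_i)^2\le\frac2P\|w\|^2\|x\|^2. \tag{1}$$
Thus the $P$ scalars $Zx$ give a copy with $\tau=\|x\|\sqrt{2/P}$. We treat shared randomness as free.

### 3.2 Removing the Width from the Forward Pass

Running the network on a copy biases each neuron by about $\tau^2$. A readout of unit norm can turn this into an error of $\sqrt n\,\tau^2$.

We instead compare each pre-activation $z_i$ with its pretrained value $z_i^0$:
$$\phi(z_i)=\phi(z_i^0)+s_i\,(z_i-z_i^0),\qquad s_i=\int_0^1\phi'\big(z_i^0+t(z_i-z_i^0)\big)\,dt.$$
One copy determines each secant slope $s_i$ to accuracy $\mathcal O(\tau)$. These errors multiply the vector $z-z^0$, whose norm is $\mathcal O(\|x\|)$ at every width. Once the slopes are fixed, the layer is affine in $x$. A fresh copy then passes through it without further bias and determines the slopes of the next layer.

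### 3.3 Removing the Width from the Backward Pass

Backpropagation multiplies a vector of bounded Euclidean norm by the derivatives $\phi'(z_i)$. Coordinatewise accuracy of $z$ is therefore enough for Euclidean accuracy of the product. Multiplication by $X_l^\top/\sqrt{n_l}$ uses one further copy. Below, $\beta$ and $\Lambda$ are the constants of Assumption 1.

> **Algorithm 1: Decode**$(\xi;\tilde x_1,\dots,\tilde x_{2D})$
>
> 1. Compute the pretrained states $h_l^0=h_l(0)$. Set $J_0=0$ and $\hat h_0=h_0$.
> 2. For $l=1,\dots,D$:
>    - If layer $l$ is frozen, set $J_l=S_l(\hat h_{l-1})J_{l-1}$, where $S_l(h)=\int_0^1\Phi_l'\big(h_{l-1}^0+t(h-h_{l-1}^0)\big)dt$.
>    - If it is trainable, set $\hat H_l=\Pi_{\beta\sqrt{n_l}}H_l(\hat h_{l-1})$. Let $\hat E_l$ be the linear map $x\mapsto\iota_l(X_l\hat H_l)/\sqrt{n_l}$, and set $J_l=A_lJ_{l-1}+\hat E_l$.
>    - Set $\hat h_l=h_l^0+J_l\tilde x_l$.
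> 3. Set $\hat\delta_D=1$. For $l=D,\dots,1$, set $\hat\delta_{l-1}=\Pi_\Lambda(\hat Q_l^\top\hat\delta_l)$. Here $\hat Q_l=\Phi_l'(\hat h_{l-1})$ for a frozen layer, and $\hat Q_l=A_l+\mathcal B_l(\tilde x_{D+l},\cdot)$ for a trainable one.
> 4. Return $\hat f=\hat h_D$ and $\hat g=\sum_{l\text{ trainable}}\hat E_l^\top\hat\delta_l$.

### 3.4 The SecantFL Algorithm

The server stores only sketches. Each gradient evaluation needs sketching matrices that are independent of the current model. Clients therefore sketch their updates with the matrices of future rounds.

Let $Z_{r,k,j}$ be independent shared CountSketch matrices, for $0\le r\le R$, $1\le k\le K$ and $1\le j\le2D$. Let $\mathcal Z_r$ stack those with first index $r$.

> **Algorithm 2: SecantFL** (step size $\eta$, clipping level $\gamma$, $K$ local steps)
>
> The server sets $c_0=\dots=c_R=0\in\mathbb R^{2DKP}$. For $r=0,\dots,R-1$:
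>
> 1. The server sends $c_r$ to a uniformly random set $C_r$ of $m$ clients.
> 2. Each client $i\in C_r$ sets $y_i=0$. For $k=1,\dots,K$, it
>    - forms $\tilde x_j=Z_{r,k,j}^\top(c_{r,k,j}+Z_{r,k,j}y_i)$ for $j\le2D$;
>    - draws $\xi_{i,r}^k\sim\mathcal D_i$ and obtains $\hat g$ from Decode;
>    - sets $y_i\leftarrow y_i-\eta\,\Pi_\gamma\hat g$.
> 3. Each client returns $\mathcal Z_{r'}y_i$ for all $r'>r$. The server adds their average to $c_{r'}$.
>
> The trained model is $c_R$. To evaluate it, run Decode on the vectors $Z_{R,1,j}^\top c_{R,1,j}$.

The *virtual model* is defined by $x_0=0$ and $x_{r+1}=x_r+\frac1m\sum_{i\in C_r}y_i$. It is never assembled. We write $x_{i,r}^k$ for $x_r+y_i$ before local step $k$. Clients keep no state between rounds and replay no history.

## 4 Convergence and Communication Cost Analysis

### 4.1 Convergence Analysis

We use one assumption. Proofs are in Appendix C.

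**Assumption 1 (Regular layers at radius $\rho\ge1$).** There are constants $\beta\ge1$ and $\lambda_l\ge1$ such that the following hold for every sample.

(a) Each frozen layer is a direct sum of $C^1$ maps $\phi_j$ acting on disjoint blocks of coordinates. If $\phi_j$ has $b_j$ inputs, then for all $u,v\in\mathbb R^{b_j}$,
$$\|\phi_j'(u)\|\le\lambda_l,\qquad\|\phi_j'(u)-\phi_j'(v)\|\le\beta\,\|u-v\|/\sqrt{b_j}.$$

(b) Each trainable layer satisfies $\|A_l\|+\rho/\sqrt{n_l}\le\lambda_l$ and $T_l\le\beta^2$. Moreover, $\|H_l(h_{l-1}(x))\|_F\le\beta\sqrt{n_l}$ whenever $\|x\|\le\rho$.

Set
$$\Lambda=\prod_{l=1}^D\lambda_l,\qquad G=D\beta\Lambda,\qquad L=2G^3.$$
Lemma 1 shows that $f(\cdot;\xi)$ is $G$-Lipschitz and $L$-smooth on the ball of radius $\rho$.

**Proposition 1 (Standard architectures).** Consider a network built from:

- affine maps and residual connections;
- activations with bounded first and second derivatives, such as GELU and SiLU;
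- LayerNorm or RMSNorm with a positive stabilizing constant;
- softmax attention, gated products and cross-entropy.

Fix the depth, activations, stabilizing constant, sequence length, head dimension and number of classes. Suppose that, at the pretrained weights and on every sample, a constant $c_0$ bounds the operator norms of the linear maps, the root-mean-square input of each trainable matrix, and the entries entering attention or a gate.

If every $n_l\ge\rho^2$, then on the ball of radius $\rho$ the network coincides with one that satisfies Assumption 1. Its constant $G$ depends only on the fixed quantities, $c_0$ and $\rho$. In particular, $G$ does not depend on the widths or the number of heads.

If the entries entering attention and gates stay bounded by $c_0$ on the whole ball, or there are no such layers, then $G$ does not depend on $\rho$ either.

**Theorem 1 (Dimension-free decoding).** Let Assumption 1 hold, and fix $\xi$ and $\|x\|\le\rho$. Given $2D$ independent $\tau$-copies of $x$, Algorithm 1 returns $\hat f$ and $\hat g$ with $\|\hat g\|\le G$ and
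$$\|\hat f-f(x;\xi)\|_{L^2}\le2G^3\rho\tau,\qquad\|\hat g-\nabla f(x;\xi)\|_{L^2}\le4G^5\rho\tau.$$
By (1), both errors are at most $\epsilon$ for sketches of size $P=\lceil32G^{10}\rho^4/\epsilon^2\rceil$.

**Remark 1.** The network need not be close to its linearization on this ball. Individual neurons and attention heads can change by order one, and the loss can be nonconvex. The affected neurons may differ from sample to sample, while the sketch is formed without knowing the sample.

**Theorem 2 (Convergence of SecantFL).** Let Assumption 1 hold with $\rho\ge\eta\gamma KR$, and set $\theta=6G^5\rho^2/\sqrt P$.

(a) Conditionally on the earlier steps and the current sample, each decoded gradient is within $\theta$ of $\nabla f(x_{i,r}^k;\xi_{i,r}^k)$ in $L^2$.

(b) Let $x_R^{\rm FA}$ be the output of uncompressed FedAvg with the same clients, samples, step size and clipping. For every fixed $\xi$, both $f(x_R;\xi)$ and the value decoded from $c_R$ are within $\theta e^{\eta LKR}$ of $f(x_R^{\rm FA};\xi)$ in $L^2$.

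(c) Let $\Delta=f(0)-\min_{\|x\|\le\rho}f(x)$. If $\gamma=G$ and $\eta K\le1/(4L)$, then
$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x_r)\|^2\le\frac{2\Delta}{\eta KR}+\frac{2\eta KLG^2}{m}+3\big(\theta+\eta(K-1)LG\big)^2.$$

**Remark 2.** Fix a FedAvg schedule $(\eta,\gamma,K,R)$ and an accuracy. By Proposition 1 and part (b), one communication budget reproduces FedAvg's predictions for every sufficiently wide transformer in the class, on any client data satisfying the norm bounds. In part (c), the choice $\eta K\asymp\sqrt{m/R}$ gives the rate $\mathcal O(1/\sqrt{mR})$ for large $R$ and $P$.

**Corollary 1.** Let $K=1$ and $m\le1/\epsilon$, and treat $G$ and $\Delta$ as constants. Take $\eta=m\epsilon/(8LG^2)$ and $R=\lceil8\Delta/(\eta\epsilon)\rceil$. Suppose Assumption 1 holds at radius $\rho=\max\{1,\eta GR\}=\mathcal O(1/\epsilon)$. Then $P=\lceil216G^{10}\rho^4/\epsilon\rceil=\mathcal O(\epsilon^{-5})$ makes the bound in part (c) at most $\epsilon$.

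### 4.2 Communication Cost Analysis

In each round, a participating client downloads $2DKP$ scalars and uploads at most $2DKPR$. Each scalar takes $\mathcal O(\log(2mR))$ expected bits (Appendix B). Table 1 gives the totals. Its first two rows are from Li et al. (2025a), with $K=1$ and one perturbation.

*Table 1. Cost of reaching mean squared gradient norm $\epsilon$.*

| Algorithm | Rounds | Uplink scalars | Downlink scalars | Ordinary weights |
|---|---|---|---|---|
| FedAvg | $\mathcal O(1/m\epsilon^2)$ | $\mathcal O(d/\epsilon^2)$ | $\mathcal O(d/\epsilon^2)$ | yes |
| DeComFL | $\mathcal O(\kappa/m\epsilon^2)$ | $\mathcal O(\kappa/\epsilon^2)$ | $\mathcal O(M\kappa/m\epsilon^2)$ | yes |
| SecantFL | $\mathcal O(1/m\epsilon^2)$ | $\mathcal O(1/m\epsilon^9)$ | $\mathcal O(1/\epsilon^7)$ | no |

SecantFL pays higher powers of $1/\epsilon$ to remove both $d$ and $\kappa$. The next section shows that $\kappa$ can grow with the width, and that giving up ordinary weights is necessary.

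## 5 Lower Bounds

**Delivering ordinary weights costs $\sqrt n$.**

**Theorem 3.** (a) For every $n\ge10^6$ there is a network with one hidden layer of width $n$ and a family of samples with the following properties. Assumption 1 holds with $G\le8$ for $\rho\le\sqrt n$. Every sample has initial loss $\log2$, and its Hessian at $0$ has effective rank $\Theta(\sqrt n)$. When one client holds one sample:

- SecantFL reaches expected loss at most $0.1$ with communication independent of $n$.
- Consider any interactive, public-coin protocol in which the server outputs weights. If these have loss at most $0.6$ with probability at least $1/2$ on every sample, then the client must send at least $\sqrt n/4-2$ bits. The weights may have any norm.

(b) Conversely, let Assumption 1 hold, let all states have dimension at most $N$, and let $N\le\beta^2n_l$ for every trainable layer. For $\epsilon\le1$, take
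$$P'=\mathrm{poly}(G)\,\rho^2\big(\epsilon^{-2}+\sqrt N/\epsilon\big)$$
standard Gaussian vectors $z_p$. For each $\xi$ and $\|x\|\le\rho$, the weights $\tilde x=\frac1{P'}\sum_p\langle z_p,x\rangle z_p$ satisfy $|f(\tilde x;\xi)-f(x;\xi)|\le\epsilon$ with probability at least $0.9$.

The measurements in (b) are linear, so clients can append them to their uploads if ordinary weights are wanted. Part (a) is a worst-case statement and makes no claim about a particular language model.

**The exponents are optimal.** In the *evaluation problem*, one party knows $x$ with $\|x\|\le\rho$ and sends one message. The other knows $\xi$ and must estimate $f(x;\xi)$ with $L^2$ error $\epsilon$. The network and a random string are public. Theorem 1 and Appendix B solve this with $\mathrm{poly}(G)\rho^4/\epsilon^2$ expected bits for $\epsilon\le1$.

**Theorem 4.** Let $t\ge2$ and $n\ge2t$ be powers of two, and let $1\le\rho\le\sqrt{n/(2\log_2n)}$. There is a network satisfying Assumption 1 with $G=\mathcal O_t(\log^{3/2}n)$ for which evaluation at $\epsilon=\rho^2/(3\sqrt{nt})$ needs $\Omega_t\big((\rho^4/\epsilon^2)^{1-1/t}\big)$ bits.

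Taking $t$ large and $\rho=n^{1/4}$ or $\rho=1$ rules out every bound $\mathrm{poly}(G)\rho^a/\epsilon^b$ with $a<4$ or $b<2$.

**Smoothness is necessary.**

**Theorem 5.** For each power of two $n$, there is a network with two ReLU layers, width $\mathcal O(n)$, inputs with entries $\pm1$ and linear maps of norm $\mathcal O(1)$, for which evaluation with $\rho=1$ and $\epsilon=1/20$ needs at least $\sqrt n/1000-10$ bits.

## A Conclusion and Future Work

For smooth networks of fixed depth and updates of bounded norm, first-order federated fine-tuning has a width-independent communication cost. Requiring ordinary weights raises the worst-case cost to order $\sqrt n$.

Three limitations remain. The constant $G$ contains the product of the layers' Lipschitz constants, which grows rapidly with depth. Theorem 4 concerns one evaluation, so the totals in Table 1 are not claimed to be optimal. Finally, smoother activations may allow gradient decoding with $\rho^2$ in place of $\rho^4$, and we leave this open.

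## B Variations of the Implementation

**Finite precision.** Round each uploaded scalar, independently and without bias, to a neighboring multiple of $q=\rho/\sqrt{RP}$. Condition on all updates made before step $(r,k)$. They do not depend on the matrices or rounding coins with index $(r,k)$.

Each copy gains a term $Z^\top\zeta$. Given $Z$, the entries of $\zeta$ are independent and centered, with variance at most $Rq^2/4$. Since $\mathbb E\|Zw\|^2=\|w\|^2$, we obtain independent copies with
$$\tau^2\le\frac{2\rho^2}{P}+\frac{\rho^2}{4P}=\frac{(1.5\rho)^2}{P}.$$
Theorem 2 is proved with this value. Each transmitted number is $q/m$ times an integer with second moment $\mathcal O(m^2R)$. A prefix code therefore uses $\mathcal O(\log(2mR))$ expected bits per scalar.

**Full participation.** If all clients are always present, each can keep the sum of its own updates and sketch it with $\mathcal Z_r$ at the start of round $r$. This produces the same $c_r$ and reduces the upload to $2DKP$ scalars.

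**Computation.** The matrices $J_l$ need not be formed. Decode uses $D$ sweeps of Jacobian–vector products and one backward pass. We treat its one-dimensional integrals as exact; for an activation they are divided differences. Each CountSketch takes $\mathcal O(d+P)$ time.

## C Theoretical Proofs

### C.1 Main Recursions

Fix $\xi$ and $\|x\|\le\rho$. For a frozen layer, let $Q_l=\Phi_l'(h_{l-1})$ and $E_l=0$. For a trainable layer, let $Q_l=A_l+\mathcal B_l(x,\cdot)$ and $E_l=\mathcal B_l(\cdot,h_{l-1})$. Assumption 1 gives $\|Q_l\|\le\lambda_l$ and $\|E_l\|\le\beta$. Backpropagation reads
$$\delta_D=1,\qquad\delta_{l-1}=Q_l^\top\delta_l,\qquad\nabla f(x;\xi)=\sum_lE_l^\top\delta_l.$$
Hence $\|\delta_l\|\le\Lambda$ and $\|\nabla f(x;\xi)\|\le G$. We use the following implication, in either order of the layers:
$$a_0=0,\quad a_l\le\lambda_la_{l-1}+c\quad\Longrightarrow\quad a_l\le D\Lambda c. \tag{2}$$

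### C.2 Regularity of the Network

**Lemma 1.** On the ball of radius $\rho$, each $h_l$ is $G$-Lipschitz and $\nabla f(\cdot;\xi)$ is $L$-Lipschitz.

*Proof.* Let $x,x'$ lie in the ball, at distance $s$. For a trainable layer,
$$h_l(x)-h_l(x')=Q_l(x)\big(h_{l-1}(x)-h_{l-1}(x')\big)+E_l(x')(x-x').$$
A frozen layer is $\lambda_l$-Lipschitz. So (2) gives $\|h_l(x)-h_l(x')\|\le Gs$.

It follows that $\|Q_l(x)-Q_l(x')\|\le\beta Gs$ and $\|E_l(x)-E_l(x')\|\le Gs$. Applying (2) backwards gives $\|\delta_l(x)-\delta_l(x')\|\le G^2\Lambda s$. The gradients therefore differ by at most $D(\beta G^2\Lambda+G\Lambda)s\le2G^3s$. ∎

*Proof of Proposition 1.* We proceed by induction on the layers. Four kinds of layer satisfy Assumption 1(a) directly.

- An affine map is one block with constant Jacobian.
- An activation has blocks of size one.
- Cross-entropy is one block of fixed size with bounded first and second derivatives.
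- RMSNorm on $n$ coordinates is $u\mapsto\sqrt n\,\psi(u/\sqrt n)$, where $\psi(y)=y/\sqrt{c+\|y\|^2}$. Its Jacobian is $\psi'(u/\sqrt n)$, and differentiation gives $\|\psi'\|\le c^{-1/2}$ and $\|\psi''\|\le6/c$. LayerNorm adds only affine maps.

For the remaining layers, let $G'$ be the constant of the preceding part of the network. By the first part of Lemma 1, the input moves by at most $G'\rho$ on the ball.

For a trainable layer, $\rho\le\sqrt{n_l}$ then gives $\|H_l\|_F\le(c_0\sqrt{T_l}+G')\sqrt{n_l}$. We may take $\lambda_l=\|A_l\|+1$.

An attention head or gate is a smooth map of a fixed number of coordinates. On the ball, these coordinates are bounded by $c_0+G'\rho$, or by $c_0$ under the last hypothesis. Precompose the map with a smooth, compactly supported function of each coordinate that is the identity on a slightly larger interval. This leaves the network unchanged on the ball and bounds the block's first two derivatives everywhere. ∎

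### C.3 Proof of Theorem 1

We have $\|S_l\|\le\lambda_l$ and $\|\hat E_l\|\le\beta$. Thus $\|J_l\|\le G$ by (2), and also $\|\hat g\|\le G$. Define
$$u_l=h_l^0+J_lx,\qquad e_l=\hat h_l-u_l=J_l(\tilde x_l-x),\qquad e_0=0.$$
The matrix $J_l$ depends only on $\tilde x_1,\dots,\tilde x_{l-1}$, so it is independent of $\tilde x_l$. Applying Definition 1 to its rows gives, for every set $I$ of coordinates,
$$\mathbb E\big[\|(e_l)_I\|^2\,\big|\,J_l\big]\le|I|\,G^2\tau^2. \tag{3}$$

**Step 1: the forward pass.** Let $a_l=\|u_l-h_l\|_{L^2}$, so that $a_0=0$.

For a frozen layer, $\Phi_l(u_{l-1})=h_l^0+S_l(u_{l-1})J_{l-1}x$. Therefore
$$u_l-\Phi_l(u_{l-1})=\big(S_l(\hat h_{l-1})-S_l(u_{l-1})\big)J_{l-1}x.$$
Write $v^{(j)}$ for block $j$ of a vector. By Assumption 1(a), the squared norm of the right side is at most
$$\frac{\beta^2}{4}\sum_j\frac{\|e_{l-1}^{(j)}\|^2}{b_j}\,\big\|(J_{l-1}x)^{(j)}\big\|^2.$$
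Condition on $J_{l-1}$, and use (3) together with $\|J_{l-1}x\|\le G\rho$. The expectation is at most $(\beta G^2\rho\tau/2)^2$, whatever the number of blocks. Since $\Phi_l$ is $\lambda_l$-Lipschitz,
$$a_l\le\lambda_la_{l-1}+\beta G^2\rho\tau. \tag{4}$$

For a trainable layer, write $H_l$ for $H_l(h_{l-1})$. Then
$$u_l-h_l=A_l(u_{l-1}-h_{l-1})+\iota_l\big(X_l(\hat H_l-H_l)\big)/\sqrt{n_l}.$$
The matrix $H_l$ lies in the ball onto which $\hat H_l$ is projected. By (3) and $T_l\le\beta^2$,
$$\big(\mathbb E\|\hat H_l-H_l\|_F^2\big)^{1/2}\le a_{l-1}+\beta\sqrt{n_l}\,G\tau. \tag{5}$$
Hence $a_l\le(\|A_l\|+\rho/\sqrt{n_l})a_{l-1}+\beta G\rho\tau$, and (4) holds here too.

By (2), $a_l\le G^3\rho\tau$. Put $\omega=2G^3\rho\tau$, so that $a_l+G\tau\le\omega$ for all $l$. Since $h_D$ is a scalar, (3) gives $\|\hat f-f(x;\xi)\|_{L^2}\le\omega$.

**Step 2: the backward pass.** Let $p_l=\|\hat\delta_l-\delta_l\|_{L^2}$, so that $p_D=0$. Because $\|\delta_l\|\le\Lambda$, the projection $\Pi_\Lambda$ does not increase the error.

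For a frozen layer,
$$\hat Q_l^\top\hat\delta_l-Q_l^\top\delta_l=\hat Q_l^\top(\hat\delta_l-\delta_l)+\big(\Phi_l'(\hat h_{l-1})-\Phi_l'(u_{l-1})\big)^\top\delta_l+\big(\Phi_l'(u_{l-1})-\Phi_l'(h_{l-1})\big)^\top\delta_l.$$
The first term has $L^2$ norm at most $\lambda_lp_l$, and the third at most $\beta\Lambda a_{l-1}$. The squared norm of the second is at most $\beta^2\sum_j\|e_{l-1}^{(j)}\|^2\|\delta_l^{(j)}\|^2/b_j$. As $\delta_l$ is deterministic, (3) bounds its $L^2$ norm by $\beta\Lambda G\tau$. Thus
$$p_{l-1}\le\lambda_lp_l+\beta\Lambda\omega. \tag{6}$$

For a trainable layer, split the error as $Q_l^\top(\hat\delta_l-\delta_l)+(\hat Q_l-Q_l)^\top\hat\delta_l$. The second term has norm $\|(\tilde X-X_l)^\top V\|_F/\sqrt{n_l}$. Here $\tilde X$ is the relevant block of $\tilde x_{D+l}$, and $V=\iota_l^\top\hat\delta_l$ is independent of it.

Given $V$, the entry $(i,t)$ of $(\tilde X-X_l)^\top V$ has second moment at most $\tau^2\|V_{\cdot t}\|^2$. Summing over the $n_l$ rows and all columns bounds the $L^2$ norm of the term by $\tau\Lambda$. So (6) holds again, and (2) gives $p_l\le G\Lambda\omega$.

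**Step 3: the gradient.** For each trainable layer,
$$\hat E_l^\top\hat\delta_l-E_l^\top\delta_l=\hat E_l^\top(\hat\delta_l-\delta_l)+(\hat E_l-E_l)^\top\delta_l.$$
We have $\|\hat E_l-E_l\|\le\|\hat H_l-H_l\|_F/\sqrt{n_l}$. By (5) and Step 2, the $L^2$ norm of the right side is at most $\beta G\Lambda\omega+\beta\Lambda\omega$. Summing over layers gives $(G^2+G)\omega\le4G^5\rho\tau$. ∎

### C.4 Proof of Theorem 2

(a) By linearity and induction, $c_{r'}=\mathcal Z_{r'}x_r$ at the start of round $r$, for all $r'\ge r$. The vectors used at step $(r,k)$ are therefore $Z_{r,k,j}^\top Z_{r,k,j}x_{i,r}^k$.

It follows by induction that $x_{i,r}^k$ is a function of the client selections, the earlier samples and the matrices of earlier steps. In particular, it is independent of the matrices of step $(r,k)$. Clipping gives $\|x_{i,r}^k\|\le\eta\gamma KR\le\rho$. By (1), the vectors are conditionally independent copies with $\tau=1.5\rho/\sqrt P$, and Theorem 1 applies.

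(b) The FedAvg iterates also stay in the ball. Number the selected clients $1,\dots,m$ in each round, and let $a$ be the largest $L^2$ distance between corresponding local models of the two runs.

Clipping is 1-Lipschitz. By (a) and Lemma 1, a local step changes $a$ to at most $(1+\eta L)a+\eta\theta$. Averaging does not increase it. Hence
$$\|x_R-x_R^{\rm FA}\|_{L^2}\le(e^{\eta LKR}-1)\,\theta/L.$$
The output is $G$-Lipschitz and $G\le L$. Since $\mathcal Z_R$ is independent of $x_R$, decoding adds an error of at most $\theta$.

(c) Clipping is inactive because $\|\hat g\|\le G$. Let $\alpha=\eta K$ and write $x_{r+1}=x_r-\alpha(v+e)$, where
$$v=\frac1{mK}\sum_{i\in C_r}\sum_{k=1}^K\nabla f(x_r;\xi_{i,r}^k).$$
Given the earlier rounds, $v$ has mean $\nabla f(x_r)$ and variance at most $G^2/m$. Local models stay within $\eta(K-1)G$ of $x_r$. So (a) gives $\mathbb E_r\|e\|^2\le\theta_1^2$, where $\theta_1=\theta+\eta(K-1)LG$.

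By smoothness and Young's inequality,
$$\mathbb E_rf(x_{r+1})\le f(x_r)-\tfrac34\alpha\|\nabla f(x_r)\|^2+\alpha\theta_1^2+L\alpha^2\Big(\|\nabla f(x_r)\|^2+\frac{G^2}m+\theta_1^2\Big).$$
Use $L\alpha\le1/4$, sum over $r$, and divide by $\alpha R/2$. Corollary 1 follows by substitution. ∎

### C.5 Proof of Theorem 3

**(a) The network.** For $s\in\{\pm1\}^n$, the input is $(s/2,\mathbf 1_n)$. There is one trainable $n\times n$ matrix, with $W^0=0$. Put $y=X\mathbf 1_n/\sqrt n$ and
$$o=\frac1{\sqrt n}\sum_{i=1}^n\log\frac{\cosh(s_i/2+y_i)}{\cosh(1/2)},\qquad f(x;s)=\log(1+e^o).$$
Assumption 1 holds with $D=4$, $\beta=1$ and $\Lambda=2$.

The map $x\mapsto y$ has orthonormal rows, so we may work with $y$. At zero, $\|\nabla o\|=\tanh(1/2)$, and the Hessian of $f$ is
$$\tfrac14\nabla o\nabla o^\top+\frac{I_n}{2\sqrt n\cosh^2(1/2)}.$$
Its norm is $\Theta(1)$ and its trace is $\Theta(\sqrt n)$.

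**SecantFL succeeds.** The loss is convex, 1-Lipschitz and 1-smooth. At $y=-7s/\sqrt n$ we have $o\le-7\tanh(1/2)+49/(2\sqrt n)<-3.2$, so the loss is below $0.05$. Gradient descent with $\eta=1$ and $R=1000$ therefore reaches loss at most $0.05+49/(2R)<0.08$. Theorem 2(b), with $K=\gamma=1$ and $\rho=1000$, gives expected loss at most $0.1$ for an absolute constant $P$.

**Ordinary weights fail.** Fix any $x$ and take $s$ uniform. With $c=\cosh^2(1/2)<2$,
$$\mathbb E_{s_i}\frac{\cosh(1/2)}{\cosh(s_i/2+y_i)}=\frac{c\cosh y_i}{c+\sinh^2y_i}\le1,$$
because the denominator minus the numerator is $(\cosh y_i-1)(\cosh y_i+1-c)\ge0$. By independence, $\mathbb E_se^{-\sqrt n\,o}\le1$. Loss at most $0.6$ requires $o\le-0.19$, which has probability at most $e^{-0.19\sqrt n}$.

If the client sends at most $B$ bits, then for fixed coins the server has at most $2^{B+1}$ possible outputs. A union bound gives $2^{B+1}e^{-0.19\sqrt n}\ge1/2$. Hence $B\ge\sqrt n/4-2$.

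**(b)** Assume $x\ne0$ and let $\tau=\rho/\sqrt{P'}$. Write $\lesssim$ for inequality up to a fixed polynomial in $G$.

Split each $z_p$ along $x$ and $x^\perp$. This gives $\tilde x=\zeta^2x+sg_\perp$, where $P'\zeta^2\sim\chi^2_{P'}$, $s=\zeta\|x\|/\sqrt{P'}$, and $g_\perp$ is standard Gaussian on $x^\perp$. Complete $g_\perp$ to a standard Gaussian vector $g$ on $\mathbb R^d$. Then $e:=\tilde x-x=sg+w$, with $\mathbb E(s+\|w\|)=\mathcal O(\tau)$.

Let $v_l=s\,h_l'(x)g$, and recall that $\|h_l'(x)\|\le G$. Each matrix block of $g$ has expected operator norm at most $2\sqrt N\le2\beta\sqrt{n_l}$. By Gaussian moments, Markov's inequality and a union bound over layers, with probability at least $0.9$,
$$\|w\|+|v_D|+\|\mathcal B_l(e,\cdot)\|\lesssim\tau,\qquad\|v_l\|\lesssim\tau\sqrt N,\qquad\sum_j\frac{\|v_{l-1}^{(j)}\|^4}{b_j}\lesssim\tau^4N$$
for all layers to which these expressions apply.

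Put $r_l=h_l(\tilde x)-h_l(x)-v_l$. For a frozen layer, Taylor's theorem on each block gives
$$\|r_l\|\le\lambda_l\|r_{l-1}\|+\frac\beta2\Big(\sum_j\|v_{l-1}^{(j)}\|^4/b_j\Big)^{1/2}.$$
For a trainable layer,
$$r_l=Q_lr_{l-1}+E_lw+\mathcal B_l(e,v_{l-1}+r_{l-1}).$$
Our choice of $P'$ ensures $\|\mathcal B_l(e,\cdot)\|\le1/D$, and $\prod_l(\lambda_l+1/D)\le3\Lambda$. Unrolling gives $|v_D+r_D|\lesssim\tau+\tau^2\sqrt N$. For a large enough polynomial in $P'$, the error is at most $\epsilon$. ∎

### C.6 Proof of Theorem 4

We use the following theorem of Verbin and Yu (2011). Let $2t$ divide $n$. Alice has $a\in\{\pm1\}^n$. Bob has a partition of $[n]$ into sets $I$ of size $t$, and signs $w_I$. They are promised that $w_I\prod_{i\in I}a_i$ is the same for all $I$. Any one-way protocol that finds this sign with probability at least $3/4$ uses $\Omega_t(n^{1-1/t})$ bits.

Let $\ell=\log_2n$ and $s=\rho/\sqrt n$. The first layer computes $y=X\mathbf 1_n/\sqrt n$. Alice takes $X=s\,a\mathbf 1_n^\top/\sqrt n$, so that $y=sa$ and $\|x\|=\rho$.

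**Routing.** A Beneš network realizes any permutation with $2\ell-1$ layers of two-way switches (Beneš, 1965). Bob's input contains control signs that bring each set $I$ into consecutive positions. Inputs not yet used are carried by identity blocks.

Let $\alpha=\ell^{-1/2}$. Let $\psi(z)=|z|$ for $|z|\ge1$, and $\psi(z)=(1+z^2)/2$ otherwise. A switch with inputs $(y_1,y_2,c)$ computes
$$p=\frac{y_1+y_2}{\sqrt2},\qquad q=\frac{y_1-y_2}{\sqrt2},\qquad q'=\alpha\big(\psi(q/\alpha+2c)-2\big),$$
and outputs $(p+q',\,p-q')/\sqrt2$.

On our inputs $|q|\le\sqrt2s\le\alpha$, so $q'=cq$ for $c=\pm1$. The switch thus keeps or exchanges its two values. Globally, it is $\sqrt{1+4\alpha^2}$-Lipschitz and its Jacobian is $\mathcal O(1/\alpha)$-Lipschitz. All switch layers together contribute a factor of at most $e^4$ to $\Lambda$.

**Parity.** To each group apply
$$(y_1,\dots,y_t,w)\mapsto s^2\cos\Big(\frac\pi2\Big(t+1-w-\sum_{i=1}^t y_i/s\Big)\Big).$$
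Since $s\le1$, its first two derivatives are $\mathcal O_t(1)$. On our inputs it equals $s^2w_I\prod_{i\in I}a_i$. The last layer sums these values and divides by $\sqrt{n/t}$, which is a linear map of norm one.

The network has $D=\mathcal O(\ell)$, $\beta=\mathcal O_t(\sqrt\ell)$ and $\Lambda=\mathcal O_t(1)$. Its output is the promised sign times $\rho^2/\sqrt{nt}=3\epsilon$. By Chebyshev's inequality, evaluation finds the sign with probability at least $8/9$.

The slack above $3/4$ lets us cut off unusually long messages. It also lets us remove public coins at a cost of $\mathcal O(\log n)$ bits (Newman, 1991). Since $n=\rho^4/(9t\epsilon^2)$, the bound follows. ∎

### C.7 Proof of Theorem 5

**The network.** Let $U$ be the orthogonal Hadamard matrix with entries $\pm n^{-1/2}$, and let $s=(2n)^{-1/2}$. Alice has $a\in\{\pm1\}^{2n}$. As above, she encodes $y=sa$ with $\|x\|=1$. Bob's input contains $w\in\{\pm1\}^{2n}$.

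An absolute value is a sum of two ReLUs. The first ReLU layer computes $|y_i+w_i|-1=sz_i$, where $z_i=a_iw_i$. Split $z$ into halves $(z',z'')$, and put $p=sz'$ and $q=sUz''$. The output is
$$F(z)=s\sum_i\big(|q_i+5p_i|-|q_i-5p_i|\big)=\frac1n\sum_iz_i'\,\Pi_5\big((Uz'')_i\big)\in[-1,1].$$
All linear maps have norm $\mathcal O(1)$. Since $|v-\Pi_5v|\le v^2/20$, the output is within $1/20$ of $\langle z',Uz''\rangle/n$.

**Two distributions.** For uniform $z$, $\mathbb EF=0$. To define a second law $\nu$, draw $g'\sim\mathcal N(0,I_n)$, set $g=(g',Ug')$, and draw independent signs $z_i$ with means $\sin g_i$.

Standard Gaussians with correlation $c$ satisfy $\mathbb E\sin g_i\sin g_j=e^{-1}\sinh c$. As $U$ is symmetric,
$$\mathbb E_\nu F\ge\frac1{en}\sum_{i,j}U_{ij}\sinh U_{ij}-\frac1{20}\ge\frac1e-\frac1{20}>0.31.$$
Take $a$ uniform and independent of $z$, and set $w_i=a_iz_i$. Clip Bob's estimate to $[-1,1]$. Its expectations under the two laws of $z$ differ by at least $0.21$. So for some fixing of the coins, the two laws of (message, $w$) are at $L^1$ distance at least $0.21$.

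**Fourier coefficients.** For $|S|=k\ge1$, let $\hat\nu(S)=\mathbb E\prod_{i\in S}\sin g_i$. We claim that
$$\hat\nu(S)^2\le\min\Big\{\Big(\frac{ek}{2\sqrt n}\Big)^k,\ 2^{-k/2}\Big\}, \tag{7}$$
and that $\hat\nu(S)=0$ for odd $k$. The last claim follows from the symmetry $g\mapsto-g$. For the second bound, one half of $g$ contains at least $k/2$ indices of $S$. Its coordinates are independent, with $\mathbb E|\sin g_i|\le2^{-1/2}$.

For the first bound, expand each sine into exponentials. With $\sigma$ uniform on $\{\pm1\}^S$,
$$|\hat\nu(S)|=e^{-k/2}\Big|\mathbb E_\sigma\Big[e^{-V(\sigma)}\prod_{i\in S}\sigma_i\Big]\Big|,\qquad V(\sigma)=\sum_{i\in S',\,j\in S''}U_{ij}\sigma_i'\sigma_j'',$$
where primes denote the two halves. We have $|V|\le k/2$ because $\|U\|=1$, and also $|V|\le k^2/(4\sqrt n)$. Powers $V^j$ with $j<k/2$ are orthogonal to $\prod_i\sigma_i$. Taylor's remainder therefore gives
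$$|\hat\nu(S)|\le\frac{(k^2/4\sqrt n)^{k/2}}{(k/2)!}\le\Big(\frac{ek}{2\sqrt n}\Big)^{k/2}.$$

**Short messages.** Suppose messages have at most $B$ bits, and $B'=B+10\le\sqrt n/1000$. Except with probability $2^{-9}$, the set of inputs $a$ that produce the observed message has density at least $2^{-B'}$. Let $\varphi$ be the indicator of such a set, normalized to have mean one.

The hypercontractive inequality of Kahn, Kalai and Linial (1988) states that
$$\sum_S\delta^{|S|}\hat\varphi(S)^2\le2^{2\delta B'}\qquad(0\le\delta\le1).$$
For $k\le4B'$, the choice $\delta=k/(4B')$ gives $\sum_{|S|=k}\hat\varphi(S)^2\le(16B'/k)^k$. By Parseval's identity, the sum over all $S$ is at most $2^{B'}$.

Given the message, $w$ is uniform under the first law. Under the second, its density has Fourier coefficients $\hat\varphi(S)\hat\nu(S)$. By Cauchy–Schwarz and (7), the squared $L^1$ distance is at most
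$$\sum_{S\ne\emptyset}\hat\varphi(S)^2\hat\nu(S)^2\le\sum_{k\ge2}\Big(\frac{8eB'}{\sqrt n}\Big)^k+2^{-2B'}2^{B'}<0.002.$$
The joint laws are then at $L^1$ distance at most $\sqrt{0.002}+2^{-8}<0.21$, a contradiction. ∎
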